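# $L_p$-NORM RATES FOR ESTIMATES OF HETEROSKEDASTICITY WHEN THE REGRESSOR HAS LOW INTRINSIC DIMENSION AND ITS DISTRIBUTION IS KNOWN OR UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the model $Y=\mu(X)+\varepsilon$, where $\mu$ and $\sigma^2(x)=\operatorname{var}(\varepsilon|X=x)$ are Hölder functions on $\mathbb R^d$ of orders $\alpha$ and $\beta$, and $\varepsilon$ has bounded conditional moments of order $\max(4,2p)$. Of the distribution $\lambda$ of $X$ we assume only that its support has covering numbers at most $h^{-D}$. We study the minimax rate for $\sigma^2$ in $L_p(\lambda)$ over the whole space.

Put $\kappa=2+D/\beta$. If $\lambda$ is known, the rate is $n^{-\min(a,1/\kappa,1/p)+o(1)}$ with $a=4\alpha/(D+2\alpha\kappa)$, for every $d\ge D$. If $\lambda$ is unknown, we determine the limit of the exponent as $d\to\infty$ with $D$ fixed. It has the same form, with $a$ unchanged for $\alpha\le1$, $a=4/(D+2(2-\alpha)\kappa)$ for $1\le\alpha\le2$, and $a=2\alpha/D$ for $\alpha\ge2$. Thus the intrinsic dimension determines the exponent when $\lambda$ is known, but in general not otherwise. The loss occurs even with normal errors and with $\lambda$ known up to a factor arbitrarily close to one.

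For unknown $\lambda$ and fixed $d$ our bounds need not match. The upper bound extends the rate $n^{-2(\alpha+1)/(d+4)}$ for a constant variance, $1<\alpha<d/4$, to every boundedly supported regressor.

## 1. INTRODUCTION

Let $(Y,X)$ take values in $\mathbb R\times\mathbb R^d$, with regression $\mu(x)=E(Y|X=x)$ and heteroskedasticity $\sigma^2(x)=\operatorname{var}(Y|X=x)$. Singh (1991) proved $L_p$-norm consistency of kernel estimates of these functions when the distribution $\lambda$ of $X$ is known and has a density. For $p>1$ his norms are restricted to a set on which the density stays away from zero. One would like to know what the knowledge of $\lambda$ is worth. One would also like to dispense with the density: in a structural model some regressors may be functions of others, so that $X$ lies on a set of dimension $D<d$.

For the regression, $D$ simply replaces $d$ in the $L_2$ rate, and $\lambda$ need not be known (Bickel and Li (2007), Nakada and Imaizumi (2020)). For the heteroskedasticity there is a further difficulty, since a rough regression can be mistaken for noise (Hall and Carroll (1989)). On a fixed grid this costs $n^{-2\alpha/d}$ (Wang et al. (2008), Cai, Levine and Wang (2009)). Random regressors do better because some observations fall unusually close together. Shen et al. (2020) found the resulting rate for $d=1$. For a constant variance and a known or sufficiently smooth density, the methods of Robins et al. (2008) give $n^{-4\alpha/(d+4\alpha)}$ when $d>4\alpha$. Kennedy et al. (2024) obtained a localized form of this rate for treatment effects.

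Recently Aronow and Lopatto (2026) considered a constant variance and an unknown density bounded above and away from zero. For $1<\alpha<d/4$ they placed the minimax root mean square error between $cn^{-2(\alpha+1)/(d+4)}e^{-C\sqrt{\log n}}$ and $Cn^{-2(\alpha+1)/(d+4)}$. See also Dobriban et al. (2026) for a two-scale estimator, and Hou and Li (2026) for a related effect of rough densities.

It is natural to expect that $D$ may replace $d$ in these rates too. We show that this is right when $\lambda$ is known and wrong when it is not, and we find the exponent that the intrinsic dimension alone guarantees. For example, take a constant variance, $\alpha=2$ and $D=16$. With $\lambda$ known the exponent is $1/3$ for every $d$. With $\lambda$ unknown, $3/10$ is attainable for $d=16$, but the exponent tends to $1/4$ as $d$ grows. The last value is that of a fixed grid, so the whole benefit of random sampling disappears.

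Section 2 gives the model and the estimators. Section 3 treats known $\lambda$ (Theorem 3.1), and gives upper and lower bounds for unknown $\lambda$ (Theorems 3.2 and 3.3). Section 4 discusses the scope of the results.

## 2. NOTATIONS, DEFINITIONS AND ESTIMATORS

The data are $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$. Fix $\alpha,\beta,D>0$, $1\le p<\infty$ and an integer $d\ge D$. For $s>0$, let $\|f\|_s$ be the least number that bounds all partial derivatives of $f$ of order less than $s$, and also the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. We assume

$$\|\mu\|_\alpha\le1,\qquad \|\sigma^2\|_\beta\le2,\qquad E\big(|\varepsilon|^{\max(4,2p)}\,\big|\,X\big)\le B_0, \tag{2.1}$$

where $B_0$ is large enough to admit normal errors of variance 2. We also assume that, for every $0<h\le 1$,

$$\operatorname{supp}\lambda\text{ can be covered by at most }h^{-D}\text{ sets of diameter at most }h. \tag{2.2}$$

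Other constants in (2.1) and (2.2) affect only the constants in our upper bounds. Up to a change of scale, (2.2) with $D=d$ says just that the support is bounded.

When $p\le2$ we also allow $\beta=\infty$. This means that $\sigma^2$ is a constant in $[0,2]$, and "polynomial of degree less than $\beta$" then means a constant.

**Definition.** The risk of an estimator $\hat\sigma^2$ is

$$\|\hat\sigma^2-\sigma^2\|=\Big(\int E|\hat\sigma^2(x)-\sigma^2(x)|^p\,d\lambda(x)\Big)^{1/p}.$$

The minimax risk over (2.1) and (2.2) is denoted by $R_n^K(d)$ if the estimator may depend on $\lambda$, and by $R_n^U(d)$ if it may not.

Put $\kappa=2+D/\beta$, $[a]=\min(a,1/\kappa,1/p)$, and

$$a_K=\frac{4\alpha}{D+2\alpha\kappa},\qquad a_d=\frac{1+\alpha d/D}{\kappa+d/2},\qquad
a_\infty=\begin{cases}a_K,&\alpha\le1,\\[2pt] \dfrac4{D+2(2-\alpha)\kappa},&1\le\alpha\le2,\\[8pt] 2\alpha/D,&\alpha\ge2.\end{cases}$$

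If $D\le2\alpha\kappa$, all three are at least $1/\kappa$. If $D>2\alpha\kappa$ and $\alpha>1$, then $a_\infty<a_K<1/\kappa$. The number $a_d$ always lies between $2\alpha/D$ and $1/\kappa$.

Constants $c,C$ do not depend on $n$, on the accuracy $t\in(0,1]$, or on the member of the model. In the upper bounds, cubes are dyadic, with sides rounded down to powers of 2. At most $Cr^{-D}$ cubes of side $r\le 1$ meet the support. Those of side $t^{1/\beta}$ are called *windows*; if $\beta=\infty$, the only window is $\mathbb R^d$. There are at most $Ct^{2-\kappa}$ windows. We write $\Phi_s(x)$ for the vector of monomials of degree less than $s$, and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm.

**Estimator for known $\lambda$.** Let $r=t^{1/(2\alpha)}$, and let $Q(x)$ be the cube of side $r$ containing $x$. Let $P(x,y)$ be the kernel of the projection in $L_2(\lambda)$ onto functions that are polynomials of degree less than $\alpha$ on each such cube. For a large constant $C_0$ put

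$$V=\{x:\ \lambda(Q(x))\ge r^D/C_0,\ \ \lambda(Q(x))P(x,x)\le C_0\}.$$

Let $P_1$ be the corresponding kernel for the measure $\lambda|_V$, the windows, and degrees less than $\beta$. For given $x$ put $w=P_1(x,\cdot)1_V$, and let $T$ be the kernel of the operator $PwP-wP-Pw$. Define

$$\tilde\sigma^2_t(x)=\frac1n\sum_iw(X_i)Y_i^2+\frac1{n(n-1)}\sum_{i\ne j}T(X_i,X_j)Y_iY_j. \tag{2.3}$$

The estimator of Theorem 3.1 is assembled from medians of such statistics.

**Estimator for unknown $\lambda$.** Write $\mathbf f=(f(X_i))_{i\le n}$. For a symmetric $n\times n$ matrix $A$ let

$$\rho(A,x)=\|A\|_F+\sup_{\|f\|_\alpha\le1,\ \|v\|_\beta\le2}\Big\{|A\mathbf f|+\Big|\mathbf f'A\mathbf f+\sum_iA_{ii}v(X_i)-v(x)\Big|\Big\},$$

and let $\rho_n(x)=\inf_A\rho(A,x)$. Then $\rho_n\le2$, and adding observations cannot increase $\rho_n$. In a fixed enumeration of the rational symmetric matrices, take the first $A$ with $\rho(A,x)\le\rho_n(x)+1/n$, and put

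$$\hat\sigma^2(x)=\mathbf Y'A\mathbf Y. \tag{2.4}$$

Whittle (1960) showed that, for independent centered $\varepsilon_i$ with bounded moments of order $2s\ge4$, the $L_s$-norms of $u'\varepsilon$ and of $\varepsilon'A\varepsilon-E\varepsilon'A\varepsilon$ are at most $C|u|$ and $C\|A\|_F$. Applying this given the regressors yields

$$\|\hat\sigma^2-\sigma^2\|^p\le C\,E(\rho_n(X)+1/n)^p. \tag{2.5}$$

## 3. THE $L_p$-NORM RATES OF CONVERGENCE

Conditions (2.1) and (2.2) are in force throughout.

**Theorem 3.1.** *For every $d\ge D$, $\ R_n^K(d)=n^{-[a_K]+o(1)}$.*

**Theorem 3.2.** *Let $d\ge D$. Let $a=a_\infty$, or let $\alpha>1$ and $a=a_d$. Then the estimator (2.4) satisfies*

$$\|\hat\sigma^2-\sigma^2\|\le Cn^{-[a]},$$

*with an additional factor $(\log n)^{1/p}$ if $\min(a,1/\kappa)=1/p$. The constant may depend on $d$.*

**Theorem 3.3.** *For every $\eta\in(0,1/2)$ there is a $d_0$ such that, for all $d\ge d_0$ and all large $n$,*

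$$R_n^U(d)\ge n^{-[a_\infty]-\eta}.$$

*This remains true if the errors are conditionally normal and the statistician is given a distribution $\lambda_0$, depending on $n$, with $|d\lambda/d\lambda_0-1|\le\eta$. Consequently*

$$\lim_{d\to\infty}\ \limsup_{n\to\infty}\ \Big|\frac{\log R_n^U(d)}{\log n}+[a_\infty]\Big|=0 .$$

The proofs rest on seven lemmas. The first four concern the upper bounds.

**Lemma 3.1.** *Let $e=\min(a_K,1/\kappa)$ and $n\ge 2t^{-1/e}$. There is a set $G$, depending only on $\lambda$ and $t$, such that $\lambda(G)\ge1/2$ and $E(\tilde\sigma_t^2(x)-\sigma^2(x))^2\le Ct^2$ for $x\in G$.*

**Proof.** The integral of $P(x,x)$ over a cube is at most the length of the vector $\Phi_\alpha$. Hence $\lambda(V)\ge3/4$ for large $C_0$, by (2.2) and Markov's inequality. On $V$ we have $P(x,x)\le Cr^{-D}$ and $\int|P(x,y)|\,d\lambda(y)\le C$. Off a fixed null set $P$ reproduces polynomials, so $|\mu-P\mu|\le Cr^\alpha\le C\sqrt t$ on $V$.

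The same argument for $P_1$ gives a set $G\subset V$ with $\lambda(G)\ge1/2$ on which

$$\int|w|\,d\lambda\le C,\qquad\int w^2d\lambda\le Ct^{2-\kappa},\qquad\Big|\int w\sigma^2d\lambda-\sigma^2(x)\Big|\le Ct .$$

The mean of (2.3) is $\int w\{\sigma^2+(\mu-P\mu)^2\}\,d\lambda=\sigma^2(x)+O(t)$. Further, $\int(T\mu)^2d\lambda\le C\int w^2d\lambda$ and $\|T\|_F^2\le9\int w(y)^2P(y,y)\,d\lambda(y)$. By Hoeffding's decomposition the variance is at most $Ct^{2-\kappa}(n^{-1}+r^{-D}n^{-2})\le Ct^2$. □

Correcting the difference of two close responses by means of other observations is the idea used by Aronow and Lopatto (2026) and Dobriban et al. (2026). For arbitrary $\lambda$ the relevant moment matrices may be singular. We use instead Auerbach's device of a *maximal basis* of a finite family of vectors: a subfamily that is a basis of the span and has the largest volume.

**Lemma 3.2.**

*(a) Let $v_1,\dots,v_k$ be independent random vectors in $\mathbb R^m$, each carrying one of $W$ labels. Retain each independently with probability $q$. Let $v^*$ be an independent copy of $v_i$, with its label, for a uniformly chosen $i$. With probability at least $1-mW/(kq)$, $v^*$ is a combination of at most $m$ retained vectors having its label, with coefficients in $[-1,1]$.*

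*(b) Let $v^*$ and the members of a Poisson sample of mean size $\nu$ be i.i.d. in $\mathbb R^m$. With probability at least $1-m/\nu$, $v^*$ lies in the span of the sample and has coordinates in $[-1,1]$ in every maximal basis of it.*

**Proof.** Fix a maximal basis of a finite family and delete a member $v$ outside this basis. Every maximal basis of what remains is maximal for the whole family. By Cramer's rule the coordinates of $v$ in it are at most 1 in absolute value. So all but at most $m$ members can be represented in this way by the others.

Part (b) follows by exchangeability, since $E(1+\mathrm{Poisson}(\nu))^{-1}\le1/\nu$. For (a), let $F_i$ be the event that $v_i$ has no such representation by the other retained vectors with its label. This event is independent of the retention of $v_i$, so $q\sum_iP(F_i)\le mW$. □

**Lemma 3.3.** *Let $e=\min(a,1/\kappa)$, where either $\alpha\le2$ and $a=a_\infty$, or $\alpha>1$ and $a=a_d$. For every large $C_1$ there is a $C_2$ such that the following holds whenever $N\ge C_2t^{-1/e}$.*

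*There are integers $I,k$ with $\min\{I,N^2/(Ik)\}\ge C_1t^{-\kappa}$, and probability measures $\lambda_i$ with $\lambda=I^{-1}\sum_{i\le I}\lambda_i$. Let $\mathcal A_i,\mathcal A_i'$ be independent Poisson samples of intensity $N\lambda_i/I$. There are probability measures $\lambda_{il}$, depending on $\mathcal A_i,\mathcal A'_i$, with $\lambda_i=k^{-1}\sum_{l\le k}\lambda_{il}$, such that two independent points $x,x'$ from $\lambda_{il}$, for uniform $(i,l)$, are usable with probability at least $0.9$.*

*Here "usable" means that $x,x'$ lie in one window and that, for each $\mathcal A\in\{\mathcal A_i,\mathcal A_i'\}$, there are coefficients $c_y$ with $\sum|c_y|\le C$ and*

$$\Big|f(x)-f(x')-\sum_{y\in\mathcal A}c_yf(y)\Big|\le C\sqrt t\qquad\text{whenever }\|f\|_\alpha\le1. \tag{3.1}$$

**Proof.** To *cut* a probability measure into $k$ parts along an ordered partition, lay the masses of the classes consecutively on $[0,1]$ and divide $[0,1]$ into $k$ equal intervals. Each interval defines a mixture of the conditional distributions on the classes. The measure is the average of these parts. The number of parts not carried by one class is less than the number of classes.

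*Case $a=a_\infty$, $\alpha\le2$.* Let $L=t^{\kappa/D}$. Let $r=\min(L,t^{1/(2\alpha)})$ if $\alpha\le1$, and $r=\min(L,\sqrt t\,L^{1-\alpha})$ otherwise. Then $t^{-\kappa}r^{-D}=t^{-2/e}$, and each $L$-cube lies in a window. Put $I=\lceil C_1t^{-\kappa}\rceil$ and $k=\lceil C_1(L/r)^D\rceil$. For large $C_2$ we have $N^2/(I^2k)\ge C_1$.

Order the $r$-cubes so that those in one $L$-cube are consecutive. Cut $\lambda$ along them into $Ik$ parts $\lambda_{il}$, and let $\lambda_i$ be the average of $k$ consecutive parts. Except with probability $C/C_1$, $\lambda_i$ is carried by one $L$-cube and $\lambda_{il}$ by one $r$-cube. If $\alpha\le1$, then (3.1) holds with $c_y=0$.

Let $1<\alpha\le2$. Regard $\mathcal A_i$ as a union of independent Poisson samples from the $k$ parts. Each part supplies at least two points with probability

$$q_0\ge c\min\{1,(N/Ik)^2\}, \tag{3.2}$$

and $kq_0\ge cC_1$. Apply Lemma 3.2(a) to the differences of these pairs, using the zero vector for parts not carried by one $r$-cube. Except with probability $C/C_1$,

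$$x-x'=\sum_{j}c_j(y_j-y_j'),$$

with at most $d$ terms, $|c_j|\le1$, $|y_j-y'_j|\le Cr$, and all points in one $L$-cube. Subtract from $f$ its linear Taylor polynomial in that cube. The left side of (3.1) is then seen to be at most $CrL^{\alpha-1}\le C\sqrt t$. The same applies to $\mathcal A_i'$.

*Case $a=a_d$, $\alpha>1$.* Put

$$n_0=t^{-1/e},\quad L=n_0^{-1/D},\quad \delta=(t^{-\kappa}/n_0)^{1/d},\quad I=\lceil C_1n_0\rceil,\quad k=\lceil C_1\delta^{-d}\rceil .$$

Then $\delta\le1$, $\delta L^\alpha\le\sqrt t$, each $L$-cube lies in a window, and the condition on $I,k$ holds for large $C_2$. Cut $\lambda$ into $I$ parts along the $L$-cubes. All but a fraction $C/C_1$ of these are carried by one cube. For the others put $\lambda_{il}=\lambda_i$.

Consider a part carried by one cube, and choose maximal bases of $\Phi_\alpha(\mathcal A_i)$ and $\Phi_\alpha(\mathcal A'_i)$. Let $G$ be the set of $x$ in the cube for which $\Phi_\alpha(x)$ lies in both spans, with all coordinates in $[-1,1]$. By Lemma 3.2(b), $E\lambda_i(G^c)\le CI/N$. On $G$ these coordinates are polynomials $g_j(x)$ of degree less than $\alpha$. Add to the list of the $g_j$ the $d$ coordinates of the cube rescaled to unit side. Partition $G$ by the values of all $\lfloor g_j/\delta\rfloor$.

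Any $s$ polynomials of bounded degree in $d$ variables realize at most $Cs^d$ sign vectors in $\{-,0,+\}^s$ (Warren (1968), Pollack and Roy (1993)). Our partition is determined by the signs of $O(1/\delta)$ such polynomials, so it has at most $C\delta^{-d}$ classes. Cut $\lambda_i$ into $k$ parts along these classes and $G^c$. Except with probability $C/C_1+CI/N$, the points $x,x'$ fall in one class of $G$.

In that event $|x-x'|\le C\delta L$, and $\Phi_\alpha(x)-\Phi_\alpha(x')=\sum c_y\Phi_\alpha(y)$ in either basis, with $|c_y|\le\delta$. The Taylor polynomial of $f$ cancels in (3.1). The remainder is $O(L^\alpha)$ and its gradient is $O(L^{\alpha-1})$. So the left side of (3.1) is at most $C\delta L^\alpha\le C\sqrt t$. □

**Lemma 3.4.** *With $e$ as in Lemma 3.3, $\ P(\rho_n(X)>t)\le Ct^{-1/e}/n$.*

**Proof.** *Step 1.* We show that for some integer $n_1$ with $4\le n_1\le Ct^{-1/e}$, and for every $\lambda$ satisfying (2.2),

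$$P(\rho_{n_1}(X)\le C_3t)\ge1/4. \tag{3.3}$$

Take $N=\lceil C_2t^{-1/e}\rceil$ in Lemma 3.3. Given the auxiliary samples, draw independent Poisson samples of intensities $N\lambda_{il}/(Ik)$. Altogether we now have three independent Poisson samples of intensity $N\lambda$.

Call $i$ active if some $\l$-indexed part $\lambda_{il}$ supplies at least two new points. This has probability $q=1-(1-q_0)^k$, with $q_0$ as in (3.2), so $Iq\ge cC_1t^{-\kappa}$. For active $i$ choose such a part uniformly, and take two of its points $x_i,x_i'$. By symmetry the pair has law $k^{-1}\sum_l\lambda_{il}\otimes\lambda_{il}$. Put $v_i=\Phi_\beta(x_i)+\Phi_\beta(x'_i)$ if the pair is usable, and $v_i=0$ otherwise. Label $v_i$ by the window of $x_i$. Give each $i$ an independent uniform colour out of $M=\lceil t^{-2}\rceil$.

For an independent uniform $(i,l)$ draw independent points $z_0,z_1,z_2$ from $\lambda_{il}$. Then $z_0$ has law $\lambda$ and is independent of the samples, so we may take $X=z_0$. Fix a colour and apply Lemma 3.2(a), given the auxiliary samples, with retention probability $q/M$. Its error bound is at most $Ct^{2-\kappa}M/(Iq)\le0.01$ for large $C_1$. Hence, with probability at least $2/3$, all three pairs among $z_0,z_1,z_2$ are usable and their vectors are represented in this colour.

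Twice $\Phi_\beta(z_0)$ is the sum of two of these three vectors minus the third. On this event, therefore,

$$\Phi_\beta(X)=\sum_i b_i\{\Phi_\beta(x_i)+\Phi_\beta(x_i')\}, \tag{3.4}$$

with boundedly many bounded $b_i$, using only usable pairs of this colour in the window of $X$. By Markov's inequality, with probability at least $1/2$ this happens for at least $M/3$ colours.

A usable pair gives two weight vectors $w_i,w_i'$ through (3.1). Their supports meet only in the pair itself, and different $i$ have disjoint supports. Let $A$ be the average, over the successful colours, of the symmetric parts of $\sum_ib_i\,w_i\otimes w_i'$. By (3.1), $|\mathbf f'A\mathbf f|\le Ct$. By (3.4) and Taylor's formula, $|\sum_j A_{jj}v(X_j)-v(X)|\le Ct$. By disjointness, $\|A\|_F+|A\mathbf f|\le CM^{-1/2}\le Ct$. The three samples contain at most $n_1=12N$ points with probability at least $3/4$. This proves (3.3).

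*Step 2.* Let $m(x)$ be the least $m$ with $P(\rho_m(x)\le C_3t)\ge1/8$, and put $E_m=\{x:m(x)>m\}$. Suppose that $m\lambda(E_m)\ge2n_1$. Then a sample of size $m$ has at least $n_1$ points in $E_m$ with probability at least $1/2$. Applying (3.3) to $\lambda(\cdot|E_m)$ contradicts the definition of $E_m$. Thus $\lambda\{x:m(x)>y\}\le4n_1/y$ for all $y>0$.

Splitting the sample into independent groups of size $m(x)$, we obtain

$$P(\rho_n(X)>C_3t)\le\int(7/8)^{\lfloor n/m(x)\rfloor}d\lambda(x)\le\sum_{j\ge0}(7/8)^j\,\frac{4n_1(j+1)}n .$$

Replacing $t$ by $t/C_3$ finishes the proof. □

We turn to the lower bounds. Fix $0<e\le1/\kappa$, and take $e'>e$ so close to $e$ that $(\kappa-2)e'<\kappa e$. Take an integer $H>1/(\kappa(e'-e))$. Constants may now depend on these choices. Put

$$t=n^{-e'},\quad m=\lceil D\rceil,\quad\ell=\lceil n^{1/(Hm)}\rceil,\quad B=\ell^m,\quad r_j=(2B^{1/D})^{-j},\quad J=\lceil(2-\kappa e)H\rceil .$$

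Thus $B\asymp n^{1/H}$ and $H\le J\le2H$.

Start with the unit cube of $\mathbb R^m$. Inside each cube of level $j-1$ place $B$ cubes of side $r_j$, at offsets $2r_j\{0,\dots,\ell-1\}^m$ from its lowest corner. Call these cubes *nodes*. Distinct nodes of level $j$ are at least $r_j$ apart. The lowest corners of the nodes of level $J$ are the *leaves*, and $\lambda_0$ is the uniform distribution on them.

For $r_{j+1}\le h\le r_j$ the leaves can be covered by $CB^j\{1+B(r_{j+1}/h)^D\}\le Ch^{-D}$ sets of diameter $h$. For $h<r_J$ there are at most $h^{-D}$ leaves. So (2.2) holds after a fixed contraction, which we suppress. The same is true of any image of the leaves under a map with bounded Lipschitz constant.

Let $j_0$ be the largest integer less than $(\kappa-2)e'H$, or $j_0=0$ if $\beta=\infty$. Call the nodes of level $j_0$ *regions*. For $\omega=(\omega_W)\in\{0,1\}^{\text{regions}}$, put $\sigma^2_\omega=1+t(1-\omega_W)$ on $W$. If $\beta<\infty$, then $t=o(r_{j_0}^\beta)$, so smooth cutoffs extend this function with $\|\sigma_\omega^2\|_\beta\le2$.

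**Lemma 3.5.** *Suppose that for each $\omega$ there is a prior on models satisfying (2.1) and (2.2), with $\sigma^2=\sigma^2_\omega$ and $\lambda\ge\lambda_0/2$. Suppose that the resulting law of the data is within $o(1)$ in total variation, uniformly in $\omega$, of a law with the following properties:*

- *the distribution of $\mathbf X=(X_i)$ does not depend on $\omega$;*
- *given $\mathbf X$, the vector $\mathbf Y$ is centered normal with covariance $\Sigma(\mathbf X)+\sum_W\omega_W\Sigma_W(\mathbf X)\ge \mathrm{Id}$;*
- *$E\sum_W\|\Sigma_W\|_F^2\le Ct^2n^{\kappa e}\log n$.*

*Then every estimator based on the data and on $\lambda_0$ has maximum risk at least $ct$ over these models, for large $n$.*

**Proof.** Given $\mathbf X$, changing $\omega_W$ gives Kullback divergence at most $\|\Sigma_W\|_F^2$. There are at least $ct^2n^{\kappa e'-1/H}$ regions, so the average divergence tends to zero. By Pinsker's inequality and Assouad's argument (Tsybakov (2009)), any estimate of a uniform $\omega$ errs on an expected fraction at least $1/2-o(1)$ of the regions. This fraction is bounded, so the conclusion also holds under the original laws.

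Given an estimator of $\sigma^2$, estimate $\omega_W$ by the value that is nearer in $L_1(\lambda_0|_W)$. Each error costs at least $t\lambda_0(W)/2$ in $L_1(\lambda_0)$. □

For the last two lemmas let $\alpha>1$, $D>2\alpha\kappa$ and $e=a_\infty$, so that $J>H$. We shall give each level $j>H$ its own ambient coordinates. Locally linear functions of these coordinates can fit arbitrary values at the few sample points that are still together at that level. Lemma 3.6 uses this to imitate noise, by a prior that depends on the sample. Lemma 3.7 then allows an unknown $\lambda$ to produce this dependence.

For $H<j\le J$ put $j^*=2H+2-j$, so that $j_0\le j^*\le j$. Put

$$K=(H+2)^3,\qquad\gamma=\{(3K+2)H(H+1)\}^{-1},\qquad k_0=\lceil3/\gamma\rceil,\qquad s_0=k_0K^2,$$

and take a prime $b\asymp n^\gamma$. We use the standard polynomial hash family. Attach to the $O(n^2)$ nodes distinct polynomials over $\mathbb F_b$ of degree less than $k_0$. For $1\le s\le s_0$, let $h_{js}(u)\in\{0,\dots,b-1\}$ be the value at $s$ of the polynomial attached to the level $j$ node containing $u$. Two of the polynomials agree at fewer than $k_0$ points. Hence, given at most $K$ leaves, some $s$ *separates* them, in the sense that $h_{js}$ distinguishes their level $j$ nodes and $h_{j-1,s}$ distinguishes their level $j-1$ nodes.

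Define

$$\Psi_j(u)=\big((h_{js}(u)/b)^l\big)_{1\le s\le s_0,\ 0\le l<K},$$

and identify the leaf $u$ with the point $(u,(z_j)_{H<j\le J})$, where $z_j=r_j\Psi_j(u)$. This uses at most $d_0=m+Hs_0K$ coordinates. The embedding has bounded Lipschitz constant, because leaves that first part at level $j$ are at least $r_j$ apart and their added coordinates differ by $O(r_j)$.

Put $\tau=\min_{H<j\le J}r_jr_{j^*}^{\alpha-1}$, and $\tau_j=\tau\, b^{-(3K+2)(j-H)}$ for $H<j\le J+1$. Then

$$-\frac{D\log\tau}{\log n}=\max_{1\le y\le2-\kappa e}\{(2-\alpha)y+2(\alpha-1)\}+O(1/H)+o(1),$$

where the constant in $O(1/H)$ does not depend on $H$. The maximum is attained at the right end if $\alpha\le2$ and at the left end if $\alpha\ge2$. In both cases it equals $De/2$, by the definition of $a_\infty$. Also $\tau_{J+1}\ge c\tau n^{-1/H}$. We may therefore choose $H$ so large that $\sqrt t\le\tau_{J+1}$ for large $n$.

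Below, $(j,Q)$ always denotes a level $H<j\le J$ and a node $Q$ of level $j^*$. For vectors $\xi_{jQ}\in\mathbb R^{s_0K}$ define, on the leaves,

$$\mu_j=\tau_j\,\xi_{jQ}\cdot\Psi_j\ \text{ on }Q,\qquad\mu=\sum_j\mu_j,\qquad\mu_{>j}=\sum_{j'>j}\mu_{j'} .$$

Extend $\mu_j$ to $\mathbb R^{d_0}$ by multiplying $(\tau_j/r_j)\,\xi_{jQ}\cdot z_j$ by smooth cutoffs in $u$ and $z_j$ at scale $r_{j^*}$, with disjoint supports for different $Q$. This gives

$$\|\mu_j\|_\alpha\le C\tau_j\max_Q|\xi_{jQ}|\big/\big(r_jr_{j^*}^{\alpha-1}\big).$$

We also need auxiliary parameters $\zeta_{jQy}$, $y\in\mathbb F_b^2$. Write $\theta=(\xi,\zeta)$, and let $\Theta$ be the set on which all coordinates of $\theta$ are at most $\log n$ in absolute value. On $\Theta$ we have $\|\mu\|_\alpha\le1$ for large $n$.

Let $\mathbf x=(x_1,\dots,x_n)$ be a sample of leaves. At level $j=H+1$ put $w_i=1$. At level $j>H+1$ let $w_i$ be the number of other sample points in the level $j-1$ node of $x_i$. Call $x_i$ *marked* at level $j$ if $w_i>0$, and put

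$$S_{jQ}(g)=\sum_{i:\,x_i\in Q}w_i\,g(x_i).$$

Call $\mathbf x$ *regular* if $S_{jQ}(1)\le K$ for all $(j,Q)$, and at most $n^{\kappa e}\log n$ pairs of its points coincide.

Let $E_j$ be the projection of $\mathbb R^n$ that averages over sample points in the same level $j$ node, for $H<j\le J$. Put $E_H=0$.

For regular $\mathbf x$ and each $(j,Q)$, take the first $s$ that separates the marked points of $Q$. Put $y_s=(h_{j-1,s},h_{js})$. Let $n_{ji}$ be the number of sample points in the level $j$ node of $x_i$, and let $W$ be the region containing $Q$. Lagrange interpolation of least degree in the variable $h_{js}/b$ defines a vector $u_{jQ}\in\mathbb R^{s_0K}$, supported on the coordinates with this $s$, such that

$$u_{jQ}\cdot\Psi_j(x_i)=-\big(E_j\mu_{>j}(\mathbf x)\big)_i+\omega_W\sqrt{t/n_{ji}}\ \zeta_{jQ,y_s(x_i)} \tag{3.5}$$

at all marked $x_i\in Q$. If there are none, put $u_{jQ}=0$. Finally put

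$$F_{jQ}=\xi_{jQ}\cdot u_{jQ}/\tau_j-|u_{jQ}|^2/(2\tau_j^2),\qquad F(\mathbf x,\theta,\omega)=\sum_{j,Q}F_{jQ},$$

and let $\mathcal N$ be the standard normal law of $\theta$.

**Lemma 3.6.**

*(a) A sample from $\lambda\le2\lambda_0$ is regular with probability $1-o(1)$, uniformly in $\lambda$.*

*(b) For regular $\mathbf x$, the measure $e^{F}\mathcal N(d\theta)$ is a probability measure giving mass $1-o(1)$ to $\Theta$, uniformly in $\mathbf x$ and $\omega$. Under it, $\mu(\mathbf x)$ is centered normal with covariance $\Gamma(\mathbf x)+t\,\Omega E_J$. Here $\Gamma$ does not depend on $\omega$, and $\Omega$ is diagonal with entry $\omega_W$ for $x_i\in W$.*

**Proof.** (a) A given node of level $H+1$ holds $H+2$ or more points with probability at most $(2/B)^{H+2}$. For $j>H+1$, the probability that a given $Q$ holds $H+2$ disjoint pairs, each within a node of level $j-1$, is at most

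$$\big(4n^2B^{-j^*-j+1}\big)^{H+2}\le(4/B)^{H+2}.$$

There are at most $HB^{H+1}$ choices of $(j,Q)$. So with probability $1-o(1)$ none of these events occurs, and then all $S_{jQ}(1)\le K$. The expected number of coinciding pairs is at most $n^2B^{-J}\le n^{\kappa e}$, and Markov's inequality finishes (a).

(b) The vector $u_{jQ}$ is linear in $\zeta$ and in the $\xi$'s of levels above $j$. Hence $\xi^\circ_{jQ}=\xi_{jQ}-u_{jQ}/\tau_j$ defines a triangular change of variables with unit Jacobian. Under $e^F\mathcal N$, the vector $(\xi^\circ,\zeta)$ is standard normal. It has polynomially many coordinates, so all are at most $\frac12\log n$ in absolute value with probability $1-o(1)$.

The Lagrange basis polynomials have coefficients at most $(2b)^K$. On the event just described, downward induction on $j$ gives $|u_{jQ}|\le Cb^K\tau_{j+1}\log n=o(\tau_j)$, and hence $\theta\in\Theta$.

Put $\Delta_j=E_j-E_{j-1}$, so that $\mu(\mathbf x)=\sum_j\Delta_j\mu(\mathbf x)$. The projection $\Delta_j$ annihilates $\mu_{j'}(\mathbf x)$ for $j'<j$. It satisfies $\Delta_jE_j=\Delta_j$, and it involves only the coordinates marked at level $j$. By (3.5), the contribution of $\mu_{>j}$ therefore cancels:

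$$\Delta_j\mu(\mathbf x)=\Delta_j\mu_j^\circ(\mathbf x)+\sqrt t\,\Omega\Delta_jV_j .$$

Here $\mu_j^\circ$ is $\mu_j$ with $\xi^\circ$ in place of $\xi$, and $V_j$ has entries $\zeta_{jQ,y_s(x_i)}/\sqrt{n_{ji}}$ at the marked points.

Distinct marked nodes of level $j$ receive distinct $\zeta$'s. So $V_j$ has covariance $E_j$ on the marked coordinates, and $\Delta_jV_j$ has covariance $\Delta_j$. The $V_j$ and $\xi^\circ$ are independent, $\Omega$ commutes with each $\Delta_j$, and $\sum_j\Delta_j=E_J$. This gives the stated covariance. □

**Lemma 3.7.** *Fix $\delta>0$. For large $n$ and each $(j,Q)$ there is a finite expansion*

$$F_{jQ}=\sum_lc_l(\theta,\omega)M_l(\mathbf x),\qquad M_l(\mathbf x)=E\prod_{i=1}^n\pi_l(x_i), \tag{3.6}$$

*valid for regular $\mathbf x$ and $\theta\in\Theta$. The $\pi_l$ are random functions on the leaves whose laws do not depend on $(\theta,\omega)$. They equal 1 off $Q$ and satisfy $|\pi_l-1|\le\delta$. Moreover $M_l\le C$ on regular samples, and the numbers $\bar c_l=\sup_{\theta\in\Theta,\,\omega}|c_l|$ satisfy $\sum_l\bar c_l\le1/b$.*

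**Proof.** Call $\sum_l\bar c_l$ the *cost* of an expansion of the form (3.6). Costs are subadditive. They are also submultiplicative, because $M_lM_{l'}$ corresponds to the product of independent copies of $\pi_l$ and $\pi_{l'}$. Each $\pi_l$ below is a product of boundedly many basic factors with values in $[1-\delta_0,1+\delta_0]$, and the bound does not depend on $\delta_0$. So a small $\delta_0$ gives $|\pi_l-1|\le\delta$. Write $S=S_{jQ}$.

*(i) If $|g|\le1$, then $S(g)$ has cost at most $C$, with coefficients not depending on $g$.*

For $j=H+1$, the product $\prod_i(1+z\,g(x_i)1_Q(x_i))$ is a polynomial in $z$ of degree at most $K$, with linear coefficient $S(g)$. That coefficient is a fixed combination of the values at $K+1$ fixed points of $[0,\delta_0]$.

For $j>H+1$ take $\pi=1+z\chi g1_Q$, where $\chi$ is an independent random sign on each node of level $j-1$. Unmarked points contribute the factor 1 to $E\prod_i\pi(x_i)$. So this expectation is at most $2^K$ and is a polynomial in $z$ of degree at most $K$. Its quadratic coefficient is $U(g)=\sum g(x_i)g(x_{i'})$, summed over pairs $i<i'$ in a common level $j-1$ node of $Q$. Extract it in the same way, and use

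$$S(g)=2U\big((g+1)/2\big)-2U\big((g-1)/2\big).$$

*(ii) The indicator that $s$ is the first separating index has cost at most $C$.*

For any partition $\mathcal P$ of the leaves,

$$Z(\mathcal P):=\sum_{A\in\mathcal P}S(1_A)^2=E\,S(g)^2,$$

where $g$ is an independent random sign on each class. By (i), $Z(\mathcal P)$ has cost at most $C$, the randomness of $g$ being absorbed in the $\pi_l$.

Add the values of $Z$ for the partitions generated by $h_{js}$ and by $h_{j-1,s}$. Subtract its values for the partitions into nodes of levels $j$ and $j-1$. The result is an integer in $[0,2K^2]$, and it vanishes exactly when $s$ separates the marked points. The indicator of this event is a fixed polynomial in that integer. Since $s_0$ is fixed, (ii) follows.

*(iii) Put $N_y=S(1\{y_s=y\})$ for $y\in\mathbb F_b^2$. For any nonnegative integer vector $(k_y)$ with sum at most $K$, the indicator of $\{N_y=k_y\text{ for all }y\}$ has cost at most $C$.*

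Indeed, it equals $1\{S(1)=\sum_y k_y\}\prod_y\binom{N_y}{k_y}$. On regular samples this is a polynomial, with bounded degree and coefficients, in $S(1)$ and at most $K$ of the $N_y$.

Now split $u_{jQ}$ according to the first separating index $s$ and the value of $(N_y)$. There are at most $Cb^{2K}$ cases. Each case determines the interpolation nodes. It also determines the counts $n_{ji}$. For $j=H+1$ the count is $N_y$. For $j>H+1$, a level $j-1$ node with $n'$ points has total weight $n'(n'-1)$, which is read off by grouping the $y$'s by their first entry; then $N_y=n_{ji}(n'-1)$.

The average in (3.5) equals $S(\mu_{>j}1\{y_s=y\})/N_y$. On $Q$, the function $\mu_{>j}$ is a combination of the boundedly many fixed components of the $\Psi_{j'}$, $j'>j$, with coefficients $O(\tau_{j+1}\log n)$. So in each case $u_{jQ}$ is a combination of 1 and of boundedly many $S(g)$, where the functions $g$ do not depend on $(\theta,\omega)$. The coefficients are $O(b^K\tau_{j+1}\log n)$.

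By (i)–(iii), each coordinate of $u_{jQ}/\tau_j$ has cost at most $Cb^{3K}b^{-(3K+2)}\log n$. Hence $F_{jQ}$ has cost at most $Cb^{-2}\log^2n\le1/b$. □

**Proof of Theorem 3.1.** For the upper bound let $e=\min(a_K,1/\kappa)$ and $V_0=\operatorname{supp}\lambda$. As long as $v_k=\lambda(V_k)\ge(\log n)^2/n$, put $t_k=(nv_k/\log^2n)^{-e}$. Let $G_k\subset V_k$ be given by Lemma 3.1 for $\lambda(\cdot|V_k)$ and $t_k$, and put $V_{k+1}=V_k\setminus G_k$. There are $O(\log n)$ steps.

Except with probability $O(1/n)$, the observations in $V_k$ provide $c\log^2n$ groups of size $\lceil2t_k^{-1/e}\rceil$. For $x\in G_k$ compute (2.3) in each group, take the median, and truncate it to $[0,2]$. In all other cases use the estimate 0. By the inequalities of Chebyshev and Hoeffding, the error at $x\in G_k$ exceeds $Ct_k$ with probability $O(1/n)$. The $p$th power of the risk is therefore at most

$$C\sum_kv_kt_k^p+C(\log n)^2/n\le n^{-\min(pe,1)+o(1)} .$$

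The lower bound uses three constructions, each with a known $\lambda$ and normal errors.

First take $e=1/\kappa$, $\lambda=\lambda_0$ and $\mu=0$. Then $\sum_W\|\Sigma_W\|_F^2=t^2n$, and Lemma 3.5 gives $R_n^K\ge cn^{-e'}$.

Next, if $a_K<1/\kappa$, take $e=a_K$ and $\lambda=\lambda_0$. Following Shen et al. (2020), put $\mu(u)=\omega_W\sqrt t\,\zeta_u$ at each leaf $u\in W$. The $\zeta_u$ are independent standard normal, conditioned on the event $\max|\zeta_u|\le\log n$, which has probability $1-o(1)$. Since $r_J^\alpha\ge cn^{-e/2-\alpha/(HD)}$, for large $H$ this function extends with $\|\mu\|_\alpha\le1$. Without the conditioning, $\Sigma=(1+t)\mathrm{Id}$, and $\Sigma_W$ has entries $t\,1\{i\ne i',\ X_i=X_{i'}\in W\}$. Hence $E\sum_W\|\Sigma_W\|_F^2\le t^2n^2B^{-J}\le t^2n^{\kappa e}$, and Lemma 3.5 applies again. In both constructions $e'$ is arbitrarily close to $e$.

Finally, if $\beta<\infty$, give masses $1/n$ and $1-1/n$ to two fixed nearby points. Take $\mu=0$ and two admissible variance functions that agree at the second point and differ by a constant at the first. The first point is unobserved with probability at least $1/4$, so $R_n^K\ge cn^{-1/p}$. If $\beta=\infty$, then $1/p\ge1/\kappa$ and this bound is not needed. □

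**Proof of Theorem 3.2.** Let $e=\min(a,1/\kappa)$. The conclusion of Lemma 3.4 holds in all cases of the theorem, since $\min(a_d,1/\kappa)\ge\min(a_\infty,1/\kappa)$ for $\alpha>2$. As $\rho_n\le2$,

$$E\rho_n(X)^p\le C\int_0^2t^{p-1}\min\{1,t^{-1/e}/n\}\,dt .$$

The integral is $O(n^{-\min(pe,1)})$, with an extra factor $\log n$ if $pe=1$. Now use (2.5). □

**Proof of Theorem 3.3.** The constructions for Theorem 3.1 settle the case $[a_\infty]=[a_K]$. Otherwise $\alpha>1$, $D>2\alpha\kappa$ and $[a_\infty]=a_\infty=e$. Take $e'<e+\eta$, and use the construction preceding Lemma 3.6.

Fix $\omega$. We define a finite measure on pairs $(\theta,\pi)$ as follows.

1. Give $\theta$ the measure $\mathcal N|_\Theta$.
2. For each $(j,Q)$ and each term $l$ of (3.6), give an integer $k_l\ge0$ the weight $(\bar c_l+c_l(\theta,\omega))^{k_l}/k_l!$. This weight is nonnegative.
3. Keep only configurations with $\sum_lk_l<k_0$ for every $(j,Q)$.
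4. Draw $k_l$ independent copies of each $\pi_l$, and let $\pi$ be the product of all the functions drawn.

Multiply this measure by $(\int\pi\,d\lambda_0)^n$ and normalize it. The result is our prior. The model attached to $(\theta,\pi)$ has regression $\mu$, normal errors of variance $\sigma_\omega^2$, and

$$d\lambda=\pi\,d\lambda_0\Big/\int\pi\,d\lambda_0 .$$

At any leaf at most $Hk_0$ factors of $\pi$ differ from 1. A small $\delta$ in Lemma 3.7 therefore gives $|d\lambda/d\lambda_0-1|\le\eta$. All these models satisfy (2.1) and (2.2). By Lemma 3.6(a), $\mathbf X$ is regular with probability $1-o(1)$.

In the joint law of $(\theta,\mathbf X)$, the factor $(\int\pi\,d\lambda_0)^n$ cancels the normalization of $\lambda$. So the density of this law with respect to $\mathcal N|_\Theta\otimes\lambda_0^n$ is proportional to

$$\sum_{(k_l)}\ \prod_{j,Q,l}\frac{\{(\bar c_l+c_l)M_l(\mathbf x)\}^{k_l}}{k_l!}, \tag{3.7}$$

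summed over the configurations kept in step 3. For regular $\mathbf x$, the unrestricted sum equals

$$G(\mathbf x)\,e^{F(\mathbf x,\theta,\omega)},\qquad G(\mathbf x)=\exp\sum_{j,Q,l}\bar c_lM_l(\mathbf x),$$

by (3.6). The function $G$ depends on neither $\theta$ nor $\omega$. After division by the unrestricted sum, the terms of (3.7) are probabilities for independent Poisson variables, whose total for each $(j,Q)$ has mean at most $C/b$. The restriction thus removes a fraction at most $Cn^2(C/b)^{k_0}=o(1)$, uniformly.

Combining this with Lemma 3.6, the law of $(\theta,\mathbf X)$ is within $o(1)$ in total variation of the following law. The sample $\mathbf X$ has distribution proportional to $G\,d\lambda_0^n$ on the regular samples, and given $\mathbf X$, the parameter $\theta$ has law $e^F\mathcal N$. Under this law the distribution of $\mathbf X$ does not depend on $\omega$. By Lemma 3.6(b), $\mathbf Y$ is conditionally centered normal with covariance

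$$\Gamma(\mathbf X)+(1+t)\,\mathrm{Id}-t\,\Omega(\mathrm{Id}-E_J)\ \ge\ \mathrm{Id}.$$

The rank of the projection $\mathrm{Id}-E_J$ is at most the number of coinciding pairs. So $\sum_W\|\Sigma_W\|_F^2\le t^2n^{\kappa e}\log n$, and Lemma 3.5 gives risk at least $cn^{-e'}\ge n^{-e-\eta}$ in dimension $d_0$.

Adding zero coordinates extends the bound to all $d\ge d_0$. The limit assertion follows from this bound and Theorem 3.2. □

## 4. CONCLUDING REMARKS

In the limit of large ambient dimension, knowledge of $\lambda$ improves the exponent exactly when

$$\alpha>1,\qquad D>2\alpha\kappa,\qquad p<1/a_\infty .$$

Approximate knowledge, in the sense of Theorem 3.3, does not improve it. When $D$ is an integer, the regressor in that proof has the structural form $X=(U,g(U))$, with $U\in\mathbb R^D$ and a known Lipschitz function $g$. Only the probabilities of the values of $U$ are uncertain.

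For $D=d$, $\beta=\infty$, $p=2$ and $1<\alpha<d/4$, Theorem 3.2 gives the rate $n^{-2(\alpha+1)/(d+4)}$ uniformly over all distributions on a fixed bounded set. By the lower bound of Aronow and Lopatto (2026) quoted in Section 1, this exponent is the best possible. So their bounds on the density are not needed for it.

Aronow and Lopatto obtain their lower bound from priors with matched moments. The idea that an unknown rough design can conceal the variance is theirs, and Lemma 3.7 is also a moment construction. The hierarchy of ambient coordinates, and the use of the design to produce a prescribed normal law for the regression given the sample, are what yield the exponent $a_\infty$ here. The statistic (2.3) is a second order estimator in the manner of Robins et al. (2008). For $D=d=1$ the exponent $a_K$ is that of Shen et al. (2020).

The results have the following limits. For unknown $\lambda$ and $\alpha>1$ we have not, in general, found the exponent at a fixed $d$. Our $d_0$ is very large, and the limit in $d$ is taken after the limit in $n$. The least favourable support depends on $n$, and nothing is claimed about a loss on smooth manifolds. The estimators use $\alpha$ and $\beta$, and we have not considered the cost of computing (2.4). That estimator does not use $D$, $p$ or any information about $\lambda$.
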